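# Almost Every Lipschitz Function Is Easy to Optimize with a Certificate

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many evaluations it takes to maximize a Lipschitz function on $[0,1]^d$ and to certify that the answer is $\varepsilon$-optimal. The worst case requires $\varepsilon^{-d}$ exact or $\varepsilon^{-(d+2)}$ noisy evaluations, and faster rates are obtained by assuming that the near-optimality dimension is small. We prove that this dimension is **zero for almost every Lipschitz function**, in the sense of prevalence. It is also zero almost surely after a suitable, arbitrarily small random perturbation of any given function. Consequently, a plain pruning algorithm certifies almost every function with $(\log 1/\varepsilon)^{d/2+1+o(1)}$ exact or $\varepsilon^{-2}(\log 1/\varepsilon)^{d/2+o(1)}$ noisy evaluations. Both powers of the logarithm are optimal: no certified algorithm and no distribution of Lipschitz perturbations can lower them. The dimension also vanishes for almost every Lipschitz function on any compact doubling metric space.

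## 1. Introduction

In black-box optimization, one maximizes a function that can only be evaluated pointwise, often with noise and at considerable expense. A user who pays for every evaluation needs to know when to stop. A Lipschitz bound makes this possible, because each observation constrains the function nearby. Regions can then be discarded and the remaining error certified.

The cost of certification depends on the size of the near-optimal set. Suppose the $\varepsilon$-optimal points have volume $O(\varepsilon^{d-\alpha})$. Then roughly $\varepsilon^{-(2+\alpha)}$ noisy evaluations suffice. The exponent $\alpha\in[0,d]$ is the *near-optimality dimension*. It governs the theory of Lipschitz bandits (Kleinberg et al., 2008; Bubeck et al., 2011), and it is the margin assumption behind the Certificate-Guided Pruning method of Shihab, Akter and Sharma (2026), our starting point. These analyses take $\alpha$ as given. They leave open which values one should expect, and hence whether pruning usually helps.

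The familiar examples suggest that $\alpha$ grows with $d$. A plateau has $\alpha=d$. A nondegenerate smooth maximum has $\alpha=d/2$, and a random linear tilt does not change this. Moreover, Lipschitz functions are differentiable almost everywhere, so they cannot be uniformly rough across scales. We show that the typical value is nevertheless $\alpha=0$, and we determine the power of the logarithm that remains (Table 1).

**Table 1.** Cost of certifying accuracy $\varepsilon$, with $\Lambda=\log(1/\varepsilon)$. The exponents in the last column are the smallest that hold outside a null set of functions.

| | Worst case | Nondegenerate smooth maximum | Almost every function |
|---|---|---|---|
| Dimension $\alpha$ | $d$ | $d/2$ | $0$ |
| Near-optimal volume | $1$ | $\varepsilon^{d/2}$ | $\varepsilon^{d}\Lambda^{d/2+o(1)}$ |
| Exact evaluations | $\varepsilon^{-d}$ | $\varepsilon^{-d/2}$ | $\Lambda^{d/2+1+o(1)}$ |
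| Noisy evaluations | $\varepsilon^{-2-d}$ | $\varepsilon^{-2-d/2}$ | $\varepsilon^{-2}\Lambda^{d/2+o(1)}$ |

We make four contributions. First, we construct one random Lipschitz perturbation that reduces the near-optimal volume of every continuous function to $\varepsilon^d\Lambda^{d/2+o(1)}$ (Theorem 4.6). Second, we deduce the costs in Table 1 and cumulative regret $\sqrt T(\log T)^{d/4+o(1)}$ (Theorem 4.7). Third, we prove that the exponents in Table 1 are exact, whichever perturbation and certified algorithm are used (Section 5). Fourth, we extend the vanishing of $\alpha$ to doubling metric spaces (Section 6).

The sharp upper and lower bounds come from the same object: the maximum of a sum of two functions, viewed as a function of their relative translation.

## 2. Problem Formulation

Let $\mathcal X=[0,1]^d$ with the Euclidean norm $|\cdot|$. The letters $c,C$ denote positive constants that depend only on $d$ and may change between occurrences.

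**Table 2.** Notation for a continuous objective $F$.

| Symbol | Meaning |
|---|---|
| $F^*$ | $\max_{\mathcal X}F$ |
| $\Delta(x)$ | the gap $F^*-F(x)$ |
| $v_F(r)$ | $\mathrm{Vol}\{x\in\mathcal X:\Delta(x)\le r\}$ |
| $\alpha(F)$ | $\inf\{\alpha\ge0: v_F(r)=O(r^{d-\alpha})\text{ as }r\to0\}$ |
| $I_p(\varepsilon)$ | $\int_{\mathcal X}(\Delta(x)+\varepsilon)^{-p}\,dx$ |
| $\Lambda$ | $\log(1/\varepsilon)$ |

**Assumption 2.1 (Lipschitz bound).** The algorithm knows a positive number $L\ge\mathrm{Lip}(F)$.

**Assumption 2.2 (Noise).** A query at $x$ returns $F(x)$ plus an independent $\sigma$-sub-Gaussian error, with $\sigma$ known. The case $\sigma=0$ is exact evaluation. In lower bounds the errors are $N(0,\sigma^2)$.

An algorithm is *$(\varepsilon,\delta)$-certified* if, on every $L$-Lipschitz objective, the probability that it stops and returns a point of gap greater than $\varepsilon$ is at most $\delta$. Let $T^*(F,\varepsilon)$ be the least $T$ such that some certified algorithm stops on $F$ within $T$ evaluations with probability at least $1/2$. That algorithm may be tailored to $F$.

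We use the standard translation-invariant meaning of "almost every" in infinite dimensions (Christensen, 1972; Hunt et al., 1992).

**Definition 2.3 (Prevalence).** A Borel property holds for *almost every* element of a Banach space if there is a random element $g$ with compactly supported law such that, for every $f$ in the space, $f+g$ has the property almost surely.

In finite dimensions this agrees with Lebesgue measure. In any dimension it is stable under countable conjunctions. We give $\mathrm{Lip}(\mathcal X)$ the norm $\|F\|_\infty+\mathrm{Lip}(F)$. The volume properties below are Borel, since $v_F(r)$ is monotone in $r$ and upper semicontinuous in $F$ for the supremum norm.

## 3. Algorithm: Dyadic Pruning

The upper bounds need no new algorithmic idea. We use a standard form of branch and bound (Perevozchikov, 1990; Munos, 2011) which, like the method of Shihab et al., reports an active set and an error certificate.

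> **Algorithm 1 (Dyadic pruning).** Input: $L,\sigma,\delta$. Set $\mathcal A_0=\{\mathcal X\}$ and $w_k=L\sqrt d\,2^{-k}$. For $k=0,1,\dots$:
>
> 1. Evaluate the center of each cube $Q\in\mathcal A_k$ exactly $n_k=1+\lfloor2\sigma^2w_k^{-2}\log(4(k+1)^2|\mathcal A_k|/\delta)\rfloor$ times. Let $\hat\mu_Q$ be the average.
> 2. Keep the cubes with $\hat\mu_Q\ge\max_{Q'}\hat\mu_{Q'}-3w_k$. Their union is the active set $A_k$.
> 3. Report $A_k$, the center $\hat x_k$ of a cube with the largest average, and the certificate $3w_k$.
> 4. Split each kept cube into $2^d$ equal cubes to form $\mathcal A_{k+1}$.

**Lemma 3.1 (Validity and containment).** With probability at least $1-\delta$, for all $k$,
$$\Delta(\hat x_k)\le3w_k,\qquad \arg\max F\subseteq A_k\subseteq\{\Delta\le7w_k\},\qquad|\mathcal A_k|\le2^{kd}v_F(14w_k).$$

Stopping at the first level $k_\varepsilon$ with $3w_k\le\varepsilon$ therefore gives a certified algorithm, and its cost is controlled by $v_F$.

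## 4. Theoretical Analysis

We now bound $v_F$ for typical $F$. Complete proofs of all results are in Appendix A.

The plan is to break near-ties with random bumps at $K$ scales. Bumps of slope $1/K$ would keep their sum Lipschitz, but would lead to the exponent $d$ in place of $d/2$. We use slope about $1/\sqrt K$. The sum is then too steep in places, and we show that the maximizer avoids those places.

**The random series.** Fix an integer $K\ge2$ and $\gamma\in(0,1/2]$. For a small constant $c_0$ and a large constant $C_0$, set
$$\beta=c_0\sqrt{\gamma/K},\qquad B=\lceil C_0\log(K/\gamma)\rceil,\qquad a_k=\beta2^{-k}/B .$$
A *level-$k$ cell* is a closed dyadic cube of side $2^{-k}$ together with its integer translates. There are $2^{kd}$ such cells.

Fix a smooth $\psi:\mathbb R^d\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]^d$ and is supported in $(-1,1)^d$. Let $\psi_Q$ be the periodic function obtained by centering a copy of $\psi(2^k\cdot)$ on each cube of the cell $Q$. For $k\ge1$, give the cells $2^d$ colors according to the parities of their coordinates. Bumps of the same level and color have disjoint supports.

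With independent standard exponential variables $E_Q$, define
$$h_k=a_k\sum_{Q\text{ of level }k}\min(E_Q,B)\,\psi_Q,\qquad G=\sum_{k=1}^Kh_k .$$
For every value of the coefficients,
$$0\le h_k\le2^d\beta2^{-k},\qquad\|\nabla^2h_k\|\le C\beta2^k. \tag{1}$$
Given a continuous $f$ on $\mathcal X$ and a shift $z\in\mathbb R^d$, put
$$H(x)=f(x)+G(x+z),\qquad V(z)=\max_{x\in\mathcal X}\,[f(x)+G(x+z)].$$

The first lemma is known from exponential-shift clustering (Miller et al., 2013, 2015).

**Lemma 4.1 (Exponential shifts).** Let $b_1,\dots,b_n$ be real numbers and let $E_1,\dots,E_n$ be independent standard exponentials. The probability that more than $m$ of the numbers $b_i+E_i$ lie within $t$ of their maximum is at most $(1-e^{-t})^m$.

**Lemma 4.2 (Isolation at all scales).** Fix $f$ and $z$. With probability at least $1-\gamma/2$, we have $v_H(a_k)\le3\cdot2^dB\,2^{-kd}$ for all $1\le k\le K$.

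The next estimate is the main step. It holds however irregular $f$ is.

**Lemma 4.3 (Energy of the value function).** For every $f$ and every value of the coefficients,
$$\int_{[0,1]^d}|\nabla V|^2\le CK\beta^2 .$$

*Proof sketch.* Add the layers one at a time. Layer $k$ changes the value function by $O(\beta2^{-k})$. Maximization preserves lower bounds on the Hessian, so the Laplacian has total variation $O(\beta2^k)$. Integration by parts shows that the energy grows by $O(\beta^2)$.

**Lemma 4.4 (The maximizer avoids steep places).** Fix $f$ and the coefficients, and let $z$ be uniform on $[0,1]^d$. With probability at least $1-\gamma/2$, every maximizer $x$ of $H$ satisfies
$$G(x+z+h)\ge G(x+z)-|h|\qquad\text{for all }h\in\mathbb R^d .$$

We can therefore replace $G$ by its largest $1$-Lipschitz minorant without lowering the maximum.

**Theorem 4.5 (Smoothed margin).** Given $\eta>0$, $K$ and $\gamma$, there is a random smooth $\eta$-Lipschitz function $g$ with the following property. For every continuous $f$, with probability at least $1-\gamma$,
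$$v_{f+g}(r)\le C\Big(\frac r\eta\Big)^d\Big(\frac K\gamma\Big)^{d/2}\log^{d+1}\frac K\gamma\qquad\text{for all }r\ge\eta2^{-K}.$$

Summing such perturbations gives the main result.

**Theorem 4.6 (The margin condition holds almost everywhere).** There is a random $1$-Lipschitz function $g$, with law supported on a compact subset of $C^1(\mathcal X)$, such that the following holds. For every continuous $f$ and every $\eta>0$, almost surely $F=f+\eta g$ satisfies
$$v_F(r)=O\Big(r^d\,(\log1/r)^{d/2}\,(\log\log1/r)^{4d+1}\Big)\qquad\text{as }r\to0. \tag{2}$$
In particular, (2) holds and $\alpha(F)=0$ for almost every $F\in\mathrm{Lip}(\mathcal X)$, and for almost every $F\in C^1(\mathcal X)$.

**Theorem 4.7 (Sample complexity).** Let $F$ be Lipschitz and satisfy (2), as almost every Lipschitz function does. Fix $L\ge\mathrm{Lip}(F)$, $\sigma\ge0$ and $\delta\in(0,1/2)$. With probability at least $1-\delta$, Algorithm 1 satisfies the following as $\varepsilon\to0$ and $T\to\infty$.

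1. It certifies accuracy $\varepsilon$ within $\Lambda^{d/2+o(1)}(\Lambda+\sigma^2\varepsilon^{-2})$ evaluations.
2. Its active set then has volume at most $\varepsilon^d\Lambda^{d/2+o(1)}$.
3. The gaps of its first $T$ queries sum to at most $O(1)+\sigma\sqrt T(\log T)^{d/4+o(1)}$.

**Remark 4.8 (Unknown $L$).** The proof bounds the number of cubes per level by $L^d\Lambda^{d/2+o(1)}$, uniformly in $L$. Using $L=\log\Lambda$ therefore preserves item 1. The output is valid once $\log\Lambda\ge\mathrm{Lip}(F)$, although the algorithm cannot verify this condition.

## 5. Lower Bounds: The Exponent $d/2$ Is Exact

A better perturbation might conceivably remove the logarithm, or make its power independent of $d$. We rule this out with a single random function whose maximum stays flat under every perturbation chosen independently of it.

**Theorem 5.1 (Flat maxima).** There is a random $1$-Lipschitz function $f$ such that, for every $1$-Lipschitz $g$, the function $F=f+g$ satisfies:

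1. Almost surely, $\limsup_{r\to0}v_F(r)\big/\big(r^d(\log1/r)^{d/2}\big)=\infty$.
2. Almost surely, $I_d(\varepsilon)\ge\Lambda^{d/2+1-o(1)}$.
3. For each $\varepsilon\le c$, with probability at least $3/4$, $I_d(\varepsilon)\ge c(\Lambda/\log\Lambda)^{d/2+1}$.

*Proof sketch.* Stage $j$ of $f$ is a paraboloid restricted to a lattice of random spacing. If the maximum is sharp at that stage, refining the lattice raises it. This forces a large second difference of the maximum as a function of translation. The maximum is Lipschitz in the translation, so its normalized second differences are square-summable across scales. The sharpness at most stages is thus at most about $j^{-1/2}$.

A standard change-of-measure argument converts volume into evaluations (compare Bachoc et al., 2021; Zhao, 2026).

**Lemma 5.2 (Cost of a certificate).** If $\mathrm{Lip}(F)\le L/4$ and $\delta\le1/32$, then, with $\kappa=\sigma^2\log(1/\delta)$,
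$$T^*(F,\varepsilon)\ge cL^d\big(I_d(\varepsilon)+\kappa I_{d+2}(\varepsilon)\big)-1-\kappa\varepsilon^{-2}.$$

**Theorem 5.3 (Lower bound).** Let $g$ be any random $\eta$-Lipschitz function, and let $L\ge8\eta$ and $\delta\le1/32$. There is an $\eta$-Lipschitz $f$ such that, almost surely, $F=f+g$ satisfies
$$T^*(F,\varepsilon)\ge\Lambda^{d/2+1-o(1)}\quad(\sigma=0),\qquad\limsup_{\varepsilon\to0}\frac{T^*(F,\varepsilon)}{\varepsilon^{-2}\Lambda^{d/2}}=\infty\quad(\sigma>0).$$
Consequently, neither (2) nor item 1 of Theorem 4.7 holds for almost every Lipschitz function with $d/2$ replaced by a smaller number, whichever certified algorithm is used.

For exact evaluations, the bounds also match in the size of the perturbation.

**Corollary 5.4 (Smoothed complexity).** Let $\sigma=0$, $\delta\le1/32$, $L\ge8\eta$ and $\varepsilon=\eta2^{-K}$, with $K\ge C$ an integer.

1. There is a random $\eta$-Lipschitz $g$ such that, for every $(L-\eta)$-Lipschitz $f$, with probability at least $3/4$,
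$$T^*(f+g,\varepsilon)\le C(L/\eta)^dK^{d/2+1}\log^{d+1}K.$$
2. For every random $\eta$-Lipschitz $g$ there is an $\eta$-Lipschitz $f$ such that, with probability at least $3/4$,
$$T^*(f+g,\varepsilon)\ge c(L/\eta)^d(K/\log K)^{d/2+1}.$$

## 6. Beyond the Cube: Compact Metric Spaces

The exact exponent relies on translations. The vanishing of the near-optimality dimension does not.

**Theorem 6.1 (Nearly sharp maxima).** Let $\mathcal Y$ be a compact metric space that can be covered by $r^{-D}$ balls of radius $r$, for some $D$ and all small $r$. Almost every $F\in\mathrm{Lip}(\mathcal Y)$ satisfies
$$\operatorname{diam}\{\Delta\le r\}=O\big(r\log^5(1/r)\big)\qquad\text{as }r\to0 .$$

Every compact doubling space meets the hypothesis. In such a space, a set of this diameter is covered by $(\log1/r)^{O(1)}$ balls of radius $r$. Thus the near-optimality dimension, in its usual definition by covering numbers, is zero for almost every Lipschitz function.

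## 7. Related Work

The closest work expresses the cost of optimization in terms of a given objective. Hansen et al. (1991) introduced the integral $I_d$ for $d=1$. Bouttier et al. (2020) and Bachoc et al. (2021) treated general $d$, and Zhao (2026) removed a logarithmic gap from the lower bound. Noisy certification was studied by de Montbrun and Gerchinovitz (2024) and by Shihab et al. (2026), and instance-dependent regret by Potfer and Perchet (2026). We determine how large the quantities in these bounds can be outside a null set. For example, the bound $O(I_d(\varepsilon))$ for the Piyavskii–Shubert algorithm (Bouttier et al., 2020; Bachoc et al., 2021) becomes $\Lambda^{d/2+1+o(1)}$ almost everywhere.

Munos (2014) and Bartlett et al. (2019) argue through examples that dimension zero is common when the notion of smoothness is fitted to the objective. A certificate must use a metric fixed in advance, as we do. Grill et al. (2018) proved that Brownian motion has near-optimality dimension zero for its own modulus of continuity. Scarlett (2018) and Iwazaki (2025) obtained nearly square-root regret for certain smooth Gaussian processes. Those results concern particular priors, whereas ours allow an arbitrary base function and compare all Lipschitz perturbation laws. In function estimation the situation is the opposite: minimax rates are typical in the sense of prevalence (Fraysse, 2013).

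The perturbation model follows smoothed analysis (Spielman and Teng, 2004), and Lemma 4.2 is a multiscale relative of the isolation lemma (Mulmuley et al., 1987; Beier and Vöcking, 2006). Lipschitz truncation by maximal functions (Acerbi and Fusco, 1984) and square-summability of second differences (Stein, 1970; Dorronsoro, 1985) are classical. To our knowledge, applying them to the value function to control near-optimal sets is new. Finally, subtracting a small cone at the maximizer, as in Ekeland (1974), shows that functions with $\Delta(x)\gtrsim|x-x^*|$ form an open dense subset of $\mathrm{Lip}(\mathcal X)$. That perturbation depends on the maximizer, and Theorem 5.1 shows that this set is not prevalent.

## 8. Conclusion

Almost every Lipschitz function satisfies the margin condition with every $\alpha>0$. Outside a null set, the ambient dimension affects the rate of certified optimization only through a power of $\log(1/\varepsilon)$, and we have determined that power.

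**Limitations.** Our bounds remain at least exponential in $d$, and Corollary 5.4 shows that the factor $(L/\eta)^d$ is necessary. Null sets can matter in applications: smooth functions form one, and the middle column of Table 1 still applies to them. We have not determined the powers of $\log\log(1/\varepsilon)$. Our lower bounds concern certification, and we do not claim that the exponent $d/4$ for cumulative regret is optimal.

## Appendix A. Proofs

### A.1 Proof of Lemma 3.1

Conditionally on the past, some level-$k$ average has error greater than $w_k$ with probability at most $\delta/(2(k+1)^2)$. These probabilities sum to less than $\delta$. Assume that no such error occurs.

The oscillation of $F$ on a level-$k$ cube is at most $w_k$. A cube of $\mathcal A_k$ containing a maximizer has $\hat\mu_Q\ge F^*-2w_k$, while every average is at most $F^*+w_k$. That cube is therefore kept, and by induction no maximizer is lost.

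It follows that $F(\hat x_k)\ge F^*-3w_k$. Every kept cube has $\hat\mu_Q\ge F^*-5w_k$, so $F\ge F^*-7w_k$ on it. Comparing volumes gives the last claim for $k\ge1$, since $7w_{k-1}=14w_k$. For $k=0$ both sides equal $1$. ∎

### A.2 Proof of Lemma 4.1

Assume $n>m$. Condition on the set $S$ of the $m$ leading indices and on the values of all the others, the largest of which we call $w$. The variables $b_i+E_i$ with $i\in S$ are then independent, each conditioned to exceed $w$. By memorylessness, each exceeds $w+t$ with probability at least $e^{-t}$. The event in the lemma requires that none does. ∎

### A.3 Proof of Lemma 4.2

Call a level-$k$ cell $Q$ *competitive* if some $x\in\mathcal X\cap(Q-z)$ has $H(x)\ge H^*-a_k$. Let $N_k$ be the number of competitive cells and put $m=3B$. Each set $\mathcal X\cap(Q-z)$ has volume $2^{-kd}$, so it suffices to show that $N_k\le2^dm$ for all $k$.

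*Step 1: Candidates.* Fix a level $k$ and a color. Let $H_0$ be $H$ with the bumps of this level and color removed, so that $H_0\le H\le H_0+Ba_k$. For cells of this level and color, define
$$b_Q=\max_{\mathcal X\cap(Q-z)}H_0,\qquad\mathcal C=\{Q:b_Q\ge H_0^*-(B+1)a_k\}.$$
These objects are independent of the removed coefficients. The maximum of $H$ on $\mathcal X\cap(Q-z)$ is $b_Q+a_k\min(E_Q,B)$. Hence every competitive cell of this color lies in $\mathcal C$.

*Step 2: Coarser levels control the candidates.* Let $s=\lceil\log_2(2B+1)\rceil$. For $Q\in\mathcal C$, some point of $\mathcal X\cap(Q-z)$ has $H\ge H^*-(2B+1)a_k$. If $k>s$, the ancestor of $Q$ at level $k-s$ is therefore competitive, and $|\mathcal C|\le2^{sd}N_{k-s}$. If $k\le s$, then $|\mathcal C|\le2^{sd}$ trivially.

Suppose $k$ is the first level with $N_k>2^dm$. Then some color has more than $m$ competitive cells, and its candidate set satisfies $|\mathcal C|\le M:=2^{sd}2^dm\le CB^{d+1}$.

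*Step 3: Union bound.* Condition on $H_0$ with $|\mathcal C|\le M$. Some $Q\in\mathcal C$ has $E_Q>B$ with probability at most $Me^{-B}$. Otherwise, every competitive cell of this color has $b_Q/a_k+E_Q$ within $1$ of the maximum of these numbers over $\mathcal C$. By Lemma 4.1, more than $m$ cells do so with probability at most $(1-e^{-1})^{3B}\le e^{-B}$.

The total failure probability is thus at most $K2^d(M+1)e^{-B}$, which is at most $\gamma/2$ when $C_0$ is large. ∎

### A.4 Proof of Lemma 4.3

Define $V_k$ like $V$, with $h_1+\dots+h_k$ in place of $G$. These functions are periodic and Lipschitz. The function $V_0$ is constant and $V_K=V$. By (1),
$$\|V_k-V_{k-1}\|_\infty\le C\beta2^{-k}.$$
Also by (1), $V_k(z)+C\beta2^k|z|^2$ is a maximum of convex functions and hence convex.

Convolving all the $V_k$ with the same smooth probability kernel preserves both properties, and the gradients converge in $L^2$ as the kernel shrinks. We may therefore assume that the $V_k$ are smooth.

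The Laplacian $\operatorname{tr}\nabla^2V_k$ is at least $-C\beta2^k$ and has integral zero over a period. Its $L^1$ norm is consequently at most $C\beta2^k$. Integrating by parts over a period gives
$$\int|\nabla V_k|^2-\int|\nabla V_{k-1}|^2=-\int(V_k-V_{k-1})\operatorname{tr}\nabla^2(V_k+V_{k-1})\le C\beta^2 .$$
Sum over $k$. ∎

### A.5 Proof of Lemma 4.4

Let $x$ maximize $H$ and put $y=x+z$. Using $x$ as a competitor in the definition of $V(z+h)$ gives
$$G(y+h)-G(y)\le V(z+h)-V(z)\qquad\text{for all }h. \tag{3}$$

*Step 1: Linear approximation.* For $r>0$, let $p_r=\sum_{k:\,2^{-k}\ge r}\nabla h_k(y)$. Apply Taylor's formula to these layers and the supremum bound in (1) to the others. For $|h|\le r$,
$$|G(y+h)-G(y)-\langle p_r,h\rangle|\le C\beta\Big(r^2\sum_{2^{-k}\ge r}2^k+\sum_{2^{-k}<r}2^{-k}\Big)\le C\beta r. \tag{4}$$

*Step 2: The slope is small.* Let $\mathcal M(z)$ be the supremum of the averages of $|\nabla V|$ over balls centered at $z$. Integration along rays shows that the average of $|V(z+h)-V(z)|$ over $|h|\le r$ is at most $r\mathcal M(z)$. On this ball, (3) and (4) give
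$$\langle p_r,h\rangle_+\le|V(z+h)-V(z)|+C\beta r .$$
The left side has average $cr|p_r|$. Thus $|p_r|\le C(\mathcal M(z)+\beta)$ for every $r$.

*Step 3: Conclusion.* Taking $r=|h|$ in (4), we obtain
$$G(y+h)\ge G(y)-C(\mathcal M(z)+\beta)|h| .$$
The Hardy–Littlewood maximal inequality states that $\int\mathcal M^2\le C\int|\nabla V|^2$ over a period. By Lemma 4.3 and Markov's inequality, $C(\mathcal M(z)+\beta)>1$ has probability at most $CK\beta^2=Cc_0^2\gamma$. This is at most $\gamma/2$ when $c_0$ is small. ∎

### A.6 Proof of Theorem 4.5

By scaling, take $\eta=1$. Draw the coefficients and the uniform shift $z$ independently, and let
$$g_0(x)=\inf_{h\in\mathbb R^d}\,[G(x+z+h)+|h|].$$
This function is $1$-Lipschitz and satisfies $0\le g_0\le G(\cdot+z)\le2^d\beta\le1$. Let $g$ be its convolution with a smooth probability kernel supported in the ball of radius $2^{-K}$. Then $g$ is $1$-Lipschitz, $\|g-g_0\|_\infty\le2^{-K}$, and $\|\nabla^2g\|\le C2^K$.

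With probability at least $1-\gamma$, the conclusions of Lemmas 4.2 and 4.4 both hold. Then $f+g_0\le H$, with equality at the maximizers of $H$. Hence, for $r\ge2^{-K}$,
$$v_{f+g}(r)\le v_{f+g_0}(3r)\le v_H(3r).$$

If $a_1\ge3r$, take the largest $k$ with $a_k\ge3r$. Since $a_K<3r$, we have $k<K$ and $2^{-k}<6rB/\beta$. Lemma 4.2 gives
$$v_H(3r)\le3\cdot2^dB\,(6rB/\beta)^d .$$
If $a_1<3r$, the right side exceeds $1$ and the bound still holds. Substituting $B$ and $\beta$ finishes the proof. ∎

### A.7 Proof of Theorem 4.6

Again we may take $\eta=1$. For $b\ge2$, let $g_b$ be independent functions constructed in A.6 with $K=2^b$ and $\gamma=b^{-2}$. Set
$$g=\sum_{b\ge2}b^{-2}g_b ,$$
which is $1$-Lipschitz. Each $g_b$ takes values in a bounded subset of $C^2$, hence in a compact subset of $C^1$, and has $C^1$ norm at most $2$. The sum therefore takes values in a compact subset of $C^1$.

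The function $b^2F$ is $g_b$ plus a continuous function independent of $g_b$. By Theorem 4.5, with probability at least $1-b^{-2}$,
$$v_F(r)=v_{b^2F}(b^2r)\le Cr^d\,2^{bd/2}\,b^{4d+1}\qquad\text{for all }r\ge2^{-2^b}.$$
By Borel–Cantelli, this holds almost surely for all large $b$. Given a small $r$, use the least $b$ with $2^b\ge\log_2(1/r)$ to obtain (2).

A compact subset of $C^1(\mathcal X)$ is also compact in $\mathrm{Lip}(\mathcal X)$. Thus $g$ meets Definition 2.3 in both spaces. ∎

### A.8 Proof of Theorem 4.7

Work on the event of Lemma 3.1. By (2), $\sup_{r\ge\varepsilon}v_F(r)/r^d\le\Lambda^{d/2+o(1)}$. For small $\varepsilon$ and $k\le k_\varepsilon$ we have $w_k>\varepsilon/6$, and so
$$|\mathcal A_k|\le L^d\Lambda^{d/2+o(1)}.$$
There are $O(\Lambda)$ such levels, and the logarithm in $n_k$ is $O(\log\Lambda)$. Also $\sum_{k\le k_\varepsilon}w_k^{-2}=O(\varepsilon^{-2})$. Summing $|\mathcal A_k|n_k$ proves item 1. Item 2 follows from $A_k\subseteq\{\Delta\le7w_k\}$.

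Every level-$k$ query has gap at most $14w_k$, and $\sum_kw_k|\mathcal A_k|$ converges by (2). This proves item 3 for $\sigma=0$. For $\sigma>0$, split the levels at $k_\varepsilon$. The sum of the first $T$ gaps is at most
$$O(1)+\sigma^2\varepsilon^{-1}\Lambda^{d/2+o(1)}+3T\varepsilon .$$
Choose $\varepsilon=\sigma(\log T)^{d/4}/\sqrt T$. ∎

### A.9 Proof of Theorem 5.1

*Step 1: Construction.* Stages are indexed by $j\ge d+1$. Let $m_j=\lceil\log_2j\rceil$, and define powers of two by
$$R_{d+1}=\tfrac1{64},\qquad\rho_j=2^{-m_j}R_j,\qquad\tau_j=2^{-m_j}\rho_j,\qquad R_{j+1}=\tau_j/32 .$$
Then $\rho_j/R_j\le1/j$, $\tau_j/\rho_j\le1/j$, and $\log(1/\rho_j)\le Cj\log j$.

Draw the following variables independently:

- a point $z$, uniform on $[\frac13,\frac23]^d$;
- offsets $u_j$, uniform on $[0,\rho_j)^d$;
- spacings $s_j$, equal to $2^{-i}\rho_j$ with probability $2^{-i-2}$ for $0\le i<m_j$, and equal to $\tau_j$ otherwise.

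Call stage $j$ *fine* if $s_j=\tau_j$. This has probability at least $1/2$.

Let $S_j=\{x\in u_j+s_j\mathbb Z^d:|x|\le4R_j\}$. For a sequence $\mathbf x=(x_j)$ in the compact space $\prod_jS_j$, put
$$P(\mathbf x)=\sum_j\frac{|x_j|^2}{2R_j},\qquad\pi(\mathbf x)=\sum_jx_j .$$
Both series converge uniformly, and $|\pi(\mathbf x)|\le1/8$. Define the $1$-Lipschitz function
$$f(x)=\max_{\mathbf x}\big[-P(\mathbf x)-|x-z-\pi(\mathbf x)|\big].$$

Now fix $g$, extend it to a $1$-Lipschitz function on $\mathbb R^d$, and set
$$U(y)=\max_{\mathbf x}\big[g(y+\pi(\mathbf x))-P(\mathbf x)\big].$$
The function $U$ is $1$-Lipschitz and independent of $z$. The definition of $f$ and the Lipschitz property of $g$ give
$$F(z+\pi(\mathbf x))\ge g(z+\pi(\mathbf x))-P(\mathbf x),\qquad F^*=U(z). \tag{5}$$

*Step 2: Second differences are square-summable.* Define
$$Y_j=\frac1{s_j}\sum_{e\in\{0,1\}^d}\big|U(z+s_je/2)+U(z-s_je/2)-2U(z)\big| .$$
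Condition on all offsets and spacings. Let $\tilde U$ be $U-U(0)$ multiplied by a fixed smooth compactly supported cutoff that equals $1$ on $\mathcal X$. Then $\int_{\mathbb R^d}|\nabla\tilde U|^2\le C$, and $\tilde U$ may replace $U$ in $Y_j$.

The second difference with step $se/2$ has Fourier multiplier $-4\sin^2(s\langle\omega,e\rangle/4)$, and
$$\sum_{s\in2^{\mathbb Z}}s^{-2}\sin^4(s\langle\omega,e\rangle/4)\le C|\omega|^2 .$$
The $s_j$ are distinct powers of two, and $z$ has density at most $3^d$. Plancherel's theorem therefore gives
$$\sum_j\mathbb E\,Y_j^2\le C. \tag{6}$$

*Step 3: Isolating one stage.* Fix $j$ and drop the index from $R,\rho,\tau$. Optimizing over the other stages gives the $1$-Lipschitz function
$$\Gamma(y)=\max_{(x_i)_{i\ne j}}\Big[g\Big(y+\sum_{i\ne j}x_i\Big)-\sum_{i\ne j}\frac{|x_i|^2}{2R_i}\Big],$$
which is independent of $(z,u_j,s_j)$. For $s\le\rho$, put
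$$\Phi_y(x)=\Gamma(y+x)-\frac{|x|^2}{2R},\qquad M(y)=\max_{\mathbb R^d}\Phi_y,\qquad W_s(y,u)=\max_{u+s\mathbb Z^d}\Phi_y .$$

If $|x|>3R$, then $\Phi_y(x)<\Phi_y(0)-3R/2$. Each lattice has a point of norm at most $\sqrt d\,s/2\le R/2$, and there $\Phi_y\ge\Phi_y(0)-R$. All these maxima are therefore attained in $\{|x|\le3R\}$. Moreover, $\Phi_y$ is $5$-Lipschitz on $\{|x|\le4R\}$. Consequently, for every $y$,
$$U(y)=W_{s_j}(y,u_j),\qquad0\le M(y)-W_s(y,u)\le3\sqrt d\,s. \tag{7}$$
We measure the sharpness of stage $j$ by
$$D_j=\rho^{-d-1}\int_{[0,\rho)^d}\big(M(z)-W_\rho(z,u)\big)\,du .$$

*Step 4: Sharpness is square-summable.* Let $h=se/2$ with $e\in\{0,1\}^d$, and let $x$ maximize $\Phi_z$ on $u+h+s\mathbb Z^d$. Both $x-h$ and $x+h$ belong to $u+s\mathbb Z^d$. Using them as competitors,
$$W_s(z+h,u)+W_s(z-h,u)\ge2\Gamma(z+x)-\frac{|x-h|^2+|x+h|^2}{2R}=2W_s(z,u+h)-\frac{|h|^2}R .$$
Since $W_{s/2}(z,u)=\max_eW_s(z,u+se/2)$, this gives
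$$W_{s/2}(z,u)-W_s(z,u)\le\frac12\sum_e\big|W_s(z+se/2,u)+W_s(z-se/2,u)-2W_s(z,u)\big|+\frac{ds^2}{8R}.$$
Set $u=u_j$ and take expectations. By (7) and independence, the first term on the right has mean $\frac s2\,\mathbb E[Y_j\mid s_j=s]$.

Sum over $s=2^{-i}\rho$ for $0\le i<m_j$, and bound $M-W_\tau$ by (7). We obtain
$$\mathbb E D_j\le\sum_{i<m_j}2^{-i-1}\,\mathbb E[Y_j\mid s_j=2^{-i}\rho]+C\frac\rho R+C\frac\tau\rho\le2\,\mathbb EY_j+\frac Cj .$$
Together with (6), this yields
$$\sum_j(\mathbb ED_j)^2\le C. \tag{8}$$

*Step 5: A fine stage produces volume.* We claim that, if stage $j$ is fine,
$$v_F\big(\rho_j(2D_j+4\sqrt d/j)\big)\ge c\rho_j^d. \tag{9}$$
By Markov's inequality, at least half of the offsets $u\in[0,\rho)^d$ satisfy $W_\rho(z,u)\ge M(z)-2\rho D_j$. Hence the set
$$A=\{x:|x|\le3R,\ \Phi_z(x)\ge M(z)-2\rho D_j\}$$
has volume at least $\rho^d/2$, since its image modulo $\rho\mathbb Z^d$ does.

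Round the points of $A$ to the lattice $u_j+\tau\mathbb Z^d$. This produces at least $\frac12(\rho/\tau)^d$ distinct points $x_j\in S_j$, each satisfying
$$\Phi_z(x_j)\ge M(z)-2\rho D_j-3\sqrt d\,\tau .$$
Complete each of them to a sequence $\mathbf x$ attaining $\Gamma(z+x_j)$. By (5) and $U(z)\le M(z)$, the point $z+\pi(\mathbf x)$ has gap at most $2\rho D_j+3\sqrt d\,\tau$.

Two such sequences first differ at some index $i\le j$. The corresponding points are at distance at least
$$\tau_i-8\sum_{l>i}R_l\ge\tau_i/2\ge\tau/2 .$$
The open balls of radius $\tau/4$ around these points are thus disjoint, and they lie in $\mathcal X$. Since $F$ is $2$-Lipschitz, the gap on them is at most $2\rho D_j+4\sqrt d\,\tau$. Adding their volumes proves (9).

*Step 6: Item 1.* The series $\sum1/(j\log j)$ diverges, so (8) implies $\liminf_j\sqrt{j\log j}\;\mathbb ED_j=0$. Choose a deterministic subsequence along which these numbers are summable. Along it, $\sqrt{j\log j}\,D_j\to0$ almost surely. By independence, infinitely many of its stages are almost surely fine.

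For those stages, let $r_j=\rho_j(2D_j+4\sqrt d/j)$. Then $r_j=o(\rho_j/\sqrt{j\log j})$ and $\log(1/r_j)\le Cj\log j$. Item 1 follows from (9).

*Step 7: Items 2 and 3.* Consider the stages $J\le j<2J$, and let $t\ge1$. By (8) and Cauchy–Schwarz, the average of $D_j$ over these stages has mean at most $CJ^{-1/2}$. Markov's and Hoeffding's inequalities show that, with probability at least $1-C/t-e^{-J/50}$, this average is at most $tJ^{-1/2}$ and at least $2J/5$ of the stages are fine.

On this event, at least $3J/10$ stages are fine and have $D_j\le10tJ^{-1/2}$. By (9), each of them satisfies $v_F(\theta\rho_j)\ge c\rho_j^d$, where $\theta=(20t+4\sqrt d)J^{-1/2}$.

Suppose that $\Lambda\ge CJ\log J$, so that $\varepsilon\le\theta\rho_j$ for all these stages. The $\rho_j$ decrease at least geometrically, so
$$\sum_{J\le j<2J}(\theta\rho_j)^{-d}\,\mathbf 1\{\Delta\le\theta\rho_j\}\le C(\Delta+\varepsilon)^{-d}.$$
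Integrating gives $I_d(\varepsilon)\ge cJ\theta^{-d}\ge c\,t^{-d}J^{d/2+1}$.

Item 3 follows with $t$ a large constant and $J$ of order $\Lambda/\log\Lambda$. For item 2, take $J=2^l$ and $t=l^2$. By Borel–Cantelli the event holds for all large $l$, and for each $\varepsilon$ we use the largest $l$ with $\Lambda\ge CJ\log J$. ∎

### A.10 Proof of Lemma 5.2

*Step 1: Disjoint balls.* Put $b(x)=\Delta(x)+2\varepsilon$ and $r(x)=2b(x)/L$. The function $r$ is $\frac12$-Lipschitz. Take a maximal family of disjoint closed balls $B_i$ with centers $x_i\in\mathcal X$ and radii $r(x_i)$. The family is finite. Write $b_i=b(x_i)$.

For each $x\in\mathcal X$ there is an $i$ with $|x-x_i|\le r(x)+r(x_i)$. This implies $r(x_i)/3\le r(x)\le3r(x_i)$ and $|x-x_i|\le4r(x_i)$. Therefore
$$L^dI_{d+p}(\varepsilon)\le C\sum_ib_i^{-p}\qquad\text{for }p\in\{0,2\}. \tag{10}$$

*Step 2: Alternatives.* The function $F_i(x)=F(x)+(b_i-L|x-x_i|/2)_+$ is $L$-Lipschitz. It equals $F$ outside $B_i$, and $F_i(x_i)=F^*+2\varepsilon$. All of its $\varepsilon$-optimal points therefore lie in $B_i$.

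Suppose a certified algorithm stops on $F$ within $T$ evaluations with probability at least $1/2$. Let $\mathcal E_i$ be the event that it stops within $T$ evaluations and answers outside $B_i$. Then $\mathbb P_{F_i}(\mathcal E_i)\le\delta$. By disjointness, $\mathbb P_F(\mathcal E_i)\ge1/4$ for all but at most one $i$.

*Step 3: Counting queries.* Fix such an $i$, and let $T_i$ count the queries in $B_i$ among the first $T$. The two experiments coincide until $B_i$ is queried, so $\mathbb E_FT_i\ge\frac14-\delta\ge\frac15$. If $\sigma>0$, the chain rule and data processing for relative entropy also give
$$\frac{b_i^2}{2\sigma^2}\,\mathbb E_FT_i\ge\frac14\log\frac1\delta-\log2\ge\frac1{20}\log\frac1\delta .$$
Thus $\mathbb E_FT_i\ge(1+\kappa b_i^{-2})/20$. Sum over $i$, using $\sum_iT_i\le T$ and (10). The omitted index accounts for at most $1+\kappa\varepsilon^{-2}$. ∎

### A.11 Proofs of Theorem 5.3 and Corollary 5.4

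Apply Theorem 5.1 to $g/\eta$, drawing its random function independently of $g$, and multiply the result by $\eta$. By Fubini's theorem, some fixed realization $f$ satisfies items 1 and 2 almost surely over $g$. Since $\mathrm{Lip}(F)\le2\eta\le L/4$, Lemma 5.2 applies.

Item 2 gives the bound for $\sigma=0$. Item 1 and $I_{d+2}(\varepsilon)\ge v_F(\varepsilon)/(2\varepsilon)^{d+2}$ give the bound for $\sigma>0$. Every compactly supported law on $\mathrm{Lip}(\mathcal X)$ is carried by $\eta$-Lipschitz functions for some $\eta$. No such law can therefore witness a smaller exponent in Definition 2.3. This proves Theorem 5.3.

The same argument with item 3 gives an $f$ for which $I_d(\varepsilon)\ge c\eta^{-d}(K/\log K)^{d/2+1}$ with probability at least $3/4$. Lemma 5.2 then proves the lower bound of Corollary 5.4.

For its upper bound, use Theorem 4.5 with $\gamma=1/4$ and run Algorithm 1. The levels with $w_k\ge\eta$ contain at most $C(L/\eta)^d$ cubes in total. There are at most $K+3$ further levels. By Lemma 3.1, each contains at most $C(L/\eta)^dK^{d/2}\log^{d+1}K$ cubes. ∎

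### A.12 Proof of Theorem 6.1

*Step 1: Construction.* For each large $k$, take a $2^{-k}$-net $\mathcal N_k$ with at most $2^{kD}$ points. Put $t_k=k^{-2}$ and $\lambda_k=2^{-k}k^{-3}$. For each $k$ and $y\in\mathcal N_k$, draw an independent standard exponential $E_y$. Round it down to a multiple of $t_k$ and cap it at $(D+1)k$, calling the result $\xi_y$. With a fixed base point $x_0$, define
$$g_k(x)=\max_{y\in\mathcal N_k}\big[\lambda_k\xi_y-k^{-2}\operatorname{dist}(x,y)\big],\qquad g=\sum_k\big(g_k-g_k(x_0)\big).$$
The $k$th summand ranges over a finite set of functions of norm $O(k^{-2})$ in $\mathrm{Lip}(\mathcal Y)$. The law of $g$ therefore has compact support.

*Step 2: One net point wins.* Fix $f$ and $k$, and condition on the other summands. Up to an additive constant, $F=f+g$ equals $F_0+g_k$ with $F_0$ fixed. Put $b_y=\max_x[F_0(x)-k^{-2}\operatorname{dist}(x,y)]$. Exchanging the maxima gives
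$$\max(F_0+g_k)=\max_y\,(b_y+\lambda_k\xi_y).$$
By Lemma 4.1 with $m=1$, the largest of the numbers $b_y+\lambda_kE_y$ leads by more than $2\lambda_kt_k$, except with probability at most $2t_k$. Some $E_y$ exceeds the cap with probability at most $e^{-k}$. Outside these events, one point $y_k$ leads the numbers $b_y+\lambda_k\xi_y$ by more than $\lambda_kt_k$.

*Step 3: Localization.* If $\Delta(x)\le\lambda_kt_k$, the maximum defining $g_k(x)$ must then be attained at $y_k$. The net property gives $g_k(x)\ge-k^{-2}2^{-k}$, and so
$$\operatorname{dist}(x,y_k)\le2^{-k}+k^2\lambda_k(D+1)k=(D+2)2^{-k}.$$
The failure probabilities are summable. Almost surely, for all large $k$,
$$\operatorname{diam}\{\Delta\le2^{-k}k^{-5}\}\le2(D+2)2^{-k}.$$
Given a small $r$, apply this with the largest $k$ such that $2^{-k}k^{-5}\ge r$. ∎
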